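\documentclass[aps,onecolumn,a4paper,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\1}{\openone}
\newcommand{\ox}{\otimes}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\oF}{\overline{F}}
\newcommand{\Eeq}{E_{\mathrm{eq}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{Purifications Are Not Always Enough\\ for Visible Compression of Mixed States}
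\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimal rate $\cQ_v$ of visible compression of a finite ensemble is attained by replacing blocks of mixed signals with suitable extensions. In this paper, we settle whether these extensions can always be chosen pure, and the answer is no. For an explicit ensemble on three qubits, every code with pure messages has exponentially small fidelity at a rate at which mixed messages give no error at all. In general, pure messages achieve the rate $2\cQ_v-\chi$, where $\chi$ is the Holevo information. We prove a strong converse bound for a family of ensembles which attains this value to leading order in the logarithm of the dimension. The worst-case loss is therefore exactly a factor of two. We also obtain a regularized formula for the trade-off between the rate and the rank of the messages.

For commuting ensembles there is no loss. Moreover, for classical states and every $\alpha>1$, the regularized $\alpha$-R\'enyi entanglement of purification reduces to an optimization over the signs of the canonical purification.

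Finally, for general finite-dimensional bipartite states, we show that the regularized entanglement of purification is approached by approximate purifications whose ancillas have the smallest possible total rate. Requiring each ancilla to have the size of its own party can overestimate it by a factor of up to two, and this factor is again sharp.
\end{abstract}

\maketitle

\section{Introduction and compression model}\label{sec:intro}

An ensemble of pure states can be compressed to the entropy of its average state \cite{Schumacher}. Suppose now that the signals are mixed and that the compression is visible, so that the encoder knows which signal occurred. She can then replace each signal with a purification, compress the pure ensemble, and let the decoder discard the purifying system. This protocol was studied by Horodecki \cite{Horodecki1998} and by Barnum, Caves, Fuchs, Jozsa and Schumacher \cite{Barnum}. Horodecki later proved that it becomes optimal if it is applied to long blocks and if purifications are replaced with arbitrary \emph{mixed} extensions \cite{Horodecki2000}. Hayashi \cite{Hayashi} identified the resulting rate $\cQ_v$ with the regularization $E_p^\infty$ of the entanglement of purification \cite{THLD}.

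More recently, Baghali Khanian \cite{Khanian} bounded the fidelity of visible codes in terms of the regularized R\'enyi entanglement of purification $E^\infty_{\alpha,p}$, for $\alpha>1$. The exponential strong converse for blind compression, which that work also considered, has since been proved by Kuroiwa \cite{Kuroiwa}. The entanglement of purification is now known to be non-additive \cite{KG,KN}, so that statements about one copy say little about optimal codes. Negari and Baghali Khanian \cite{NK} showed that pure extensions are optimal for one copy of a two-state ensemble. For classical states they introduced signed canonical purifications, as the first level of a hierarchy of restricted purifications.

These results leave a basic question about optimal codes, which to our knowledge has not been answered. \emph{Is the original purification protocol, optimized over blocks of unbounded length, already optimal?} Equivalently, does an encoder who knows the signal ever need to send a mixed state? A negative answer requires a bound that holds for all collective choices of purifications and that exceeds the rate of mixed extensions. The same issue arises for the entanglement of purification of a general state. Its ancillas can be bounded in dimension \cite{THLD,ILW}, but in computations each ancilla is often simply taken to be a copy of its own party \cite{BTU,Hauschild}.

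In this paper, we answer the question and determine the largest possible loss. Let $\cQ(a)$ be the optimal rate when the messages have rank at most $2^{na}$, so that $\cQ(0)$ is the best rate of the purification protocol. Theorem~\ref{thm:tradeoff} gives a regularized formula for $\cQ(a)$, which implies
\begin{equation}\label{eq:intro}
 \cQ_v\le \cQ(0)\le 2\cQ_v-\chi ,
\end{equation}
where $\chi$ is the Holevo information. The first inequality is an equality for all commuting ensembles (Theorem~\ref{thm:commuting}). It is strict for an ensemble of three-qubit stabilizer code spaces (Theorem~\ref{thm:three}). Our main result, Theorem~\ref{thm:main}, is an exponential strong converse bound for explicit ensembles of states of rank at most $d^{1-\gamma}$ in dimension $d$. It determines their entire curve $\cQ(a)$, and shows that the second inequality in Eq.~(\ref{eq:intro}) is tight, up to $O(\gamma^{-1}\log\log d)$.

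For general bipartite states, Theorem~\ref{thm:minimal} shows that the \emph{total} size of the ancillas can be asymptotically minimal at no cost. Prescribing the size of each ancilla to be that of its party costs at most a factor of two (Theorem~\ref{thm:equal}), and this is sharp (Corollary~\ref{cor:sharp}). For classical states and $\alpha>1$, the hierarchy of \cite{NK} collapses to its first level after regularization (Theorem~\ref{thm:signs}). We do not resolve the question of \cite{Khanian} whether $E^\infty_{\alpha,p}\to E_p^\infty$ as $\alpha\to1^+$.

Our achievability proofs use the random measurements of state merging and distributed compression \cite{HOW}, together with the observation that these cannot increase a Schmidt rank. The results on commuting ensembles use Gaussian rounding of the kind familiar from the little Grothendieck inequality (see \cite{AN}). The main converse iterates the noncommutative Khintchine inequality, a technique due to Haagerup and Pisier \cite{HP}.

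\medskip
Section~\ref{sec:model} sets up the task. Section~\ref{sec:size} treats the ancillas of general states, and Section~\ref{sec:tradeoff} the trade-off between rate and rank. Commuting ensembles are the subject of Section~\ref{sec:commuting}. The strong converse bounds are proved in Section~\ref{sec:converse}, and Section~\ref{sec:discussion} concludes. Standard facts are collected in the Appendix.

\medskip
\textbf{Notation and Definitions.}
All systems are finite dimensional, all alphabets are finite, and $|A|$ is the dimension of $A$. Logarithms are binary, and $[t]_+=\max\{t,0\}$. For a vector $\psi$, normalized or not, $\psi^B$ is the marginal of $\proj\psi$ on $B$. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Hilbert--Schmidt and operator norms, and $F(\rho,\xi)=\|\sqrt\rho\sqrt\xi\|_1$. The von Neumann and R\'enyi entropies are $S=S_1$ and $S_\alpha$. For a state $\rho^{AR}$,
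\[
 E_{\alpha,p}(\rho)=\inf_\psi S_\alpha(AA')_\psi,\qquad
 E^\infty_{\alpha,p}(\rho)=\lim_{n\to\infty}\frac1nE_{\alpha,p}(\rho^{\ox n}),
\]
where $\psi^{AA'RR'}$ ranges over the purifications of $\rho$. We omit $\alpha$ when it equals one. All regularized quantities below are limits of subadditive sequences divided by $n$.

\section{Compression Model}\label{sec:model}

The source is an ensemble $\{p(x),\rho_x^A\}$, or equivalently the state
\[
 \rho^{AR}=\sum_xp(x)\,\rho_x^A\ox\proj x^R .
\]
Its Holevo information is $\chi=I(A:R)_\rho$. A visible code of length $n$ consists of a message state $\tau_{x^n}$ on a system $M$ for each $x^n$, and a decoding channel $\cD:M\to A^n$. No entanglement or randomness is shared. The rate of the code is $\frac1n\log|M|$, and its fidelity is
\[
 \oF=\sum_{x^n}p(x^n)\,F\big(\rho_{x^n},\cD(\tau_{x^n})\big),
\]
where $p(x^n)=\prod_lp(x_l)$ and $\rho_{x^n}=\bigotimes_l\rho_{x_l}$.

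\begin{definition}
For $0\le a\le\infty$, let $\cQ(a)$ be the infimum of the asymptotic rates of sequences of codes with $\oF\to1$ in which every message has rank at most $2^{na}$.
\end{definition}

Thus $\cQ(0)$ is the optimal rate with pure messages. The decoder is unrestricted throughout. The results of \cite{Horodecki2000,Hayashi} state that
\begin{equation}\label{eq:HH}
 \cQ_v:=\cQ(\infty)=\lim_{n\to\infty}\frac1n\inf_\sigma S(A^nE)_\sigma=E_p^\infty(\rho^{AR}).
\end{equation}
Here $\sigma=\sum_{x^n}p(x^n)\sigma_{x^n}^{A^nE}\ox\proj{x^n}^{R^n}$, where each $\sigma_{x^n}$ is an extension of $\rho_{x^n}$. We call such a state $\sigma$ an \emph{extended source}. All our converse bounds start from the following form of Uhlmann's theorem.

\begin{lemma}\label{lem:code}
Consider a code whose messages have rank at most $K$. There are systems $E$ and $Y$ with $|E|=|M||A|^n$ and $|Y|\le K$, a projector $T$ of rank $|M|$ on $A^nE$, and purifications $\psi_{x^n}^{A^nEY}$ of the states $\rho_{x^n}$ with the following properties. The extended source with $\sigma_{x^n}=\psi_{x^n}^{A^nE}$ satisfies
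\[
 \oF^{\,2}\le\Tr T\sigma^{A^nE},
\]
and $\sigma^{A^nE}$ is within $2\sqrt{2-2\oF}$ in trace norm of a state supported on $T$.
\end{lemma}
\begin{proof}
Purify each message with a system $Y$, and dilate the decoder to an isometry $M\hookrightarrow A^nE$. Let $T$ project onto its range, and let $\phi_{x^n}^{A^nEY}$ be the resulting output vectors. As $|E|\ge|A|^n$, Uhlmann's theorem gives purifications with $\langle\phi_{x^n}|\psi_{x^n}\rangle=F(\rho_{x^n},\cD(\tau_{x^n}))$. This overlap is at most $\|T\psi_{x^n}\|$, and the first claim follows by Jensen's inequality. The second follows because the average of $\|\psi_{x^n}-\phi_{x^n}\|^2$ is $2-2\oF$.
\end{proof}

\section{Size of the purifying systems}\label{sec:size}

In this section, $\rho^{AR}$ is an arbitrary state. We shrink its purifying systems with local linear maps. The maps need not preserve norms, since we use them only to exhibit a vector of small Schmidt rank. The following lemma is a Gaussian version of the random measurement estimate of \cite{HOW}.

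\begin{lemma}\label{lem:project}
Let $\psi$ be a unit vector on $BY_1Y_2$, and let $\Pi_B,\Pi_1,\Pi_2$ be projectors on the three factors such that
\[
 \|\psi-\Pi_B\Pi_1\Pi_2\psi\|\le\epsilon,\qquad \Tr\Pi_B\le D,\qquad \|\Pi_i\psi^{Y_i}\Pi_i\|_\infty\le\mu_i .
\]
Let $\|\hat\psi\|\le1$ and $\|\psi-\hat\psi\|\le\epsilon$. Suppose that the positive integers $K_1,K_2$ satisfy
\[
 \eta:=6\epsilon+\sqrt{D\Big(\frac{\mu_2}{K_1}+\frac{\mu_1}{K_2}+\frac1{K_1K_2}\Big)}<1 .
\]
Then there are linear maps $G_i:Y_i\to\CC^{K_i}$ for which the normalization $\phi$ of $(G_1\ox G_2)\hat\psi$ satisfies $\|\phi^B-\psi^B\|_1\le2\eta$. The same holds with $G_2=\1$ if the two terms containing $K_2$ are omitted from $\eta$.
\end{lemma}
\begin{proof}
Let $G_i$ have independent centered complex Gaussian entries of variance $1/K_i$, and put $G=G_1\ox G_2$. Then
\[
 \EE\,G_i^\dagger G_i=\1,\qquad \EE\,(G_i^\dagger G_i)^{\ox2}=\1+\mathrm{SWAP}/K_i .
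\]
For $\tilde\psi=\Pi_B\Pi_1\Pi_2\psi$, this gives $\EE(G\tilde\psi)^B=\tilde\psi^B$ and
\[
 \EE\big\|(G\tilde\psi)^B-\tilde\psi^B\big\|_2^2
 =\frac{\Tr(\tilde\psi^{BY_1})^2}{K_1}+\frac{\Tr(\tilde\psi^{BY_2})^2}{K_2}+\frac{\|\tilde\psi\|^4}{K_1K_2}.
\]
Complementary marginals of a vector have the same purity, and $\tilde\psi^{Y_i}\le\Pi_i\psi^{Y_i}\Pi_i$. The three numerators are therefore at most $\mu_2$, $\mu_1$ and $1$. The operator on the left is supported on $\Pi_B$, so its expected trace norm is at most $\eta-6\epsilon$.

Next, $\EE\|Gv\|^2=\|v\|^2$ for every vector $v$. By the Cauchy--Schwarz inequality,
\[
 \EE\big\|(G\hat\psi)^B-(G\tilde\psi)^B\big\|_1
 \le\EE\Big[\big(\|G\hat\psi\|+\|G\tilde\psi\|\big)\,\|G(\hat\psi-\tilde\psi)\|\Big]\le4\epsilon .
\]
Also $\|\tilde\psi^B-\psi^B\|_1\le2\epsilon$. Hence some realization satisfies $\|(G\hat\psi)^B-\psi^B\|_1\le\eta$. Its trace is within $\eta$ of one, so normalizing adds at most $\eta$. If $G_2=\1$, the swap on $Y_2$ is absent and the rest of the proof is unchanged.
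\end{proof}

\begin{proposition}\label{prop:region}
Let $\psi^{AA'RR'}$ purify $\rho^{AR}$, and put
\begin{equation}\label{eq:corner}
 u_0=[S(AR)-S(R')]_+,\qquad v_0=[S(AR)-S(A')]_+ .
\end{equation}
Then $u_0+v_0\le S(AR)$. If $u>u_0$, $v>v_0$, $u+v>S(AR)$ and $\delta>0$, there are unit vectors $\phi_n$ on $A^nA'_nR^nR'_n$ with
\[
 |A'_n|\le2^{nu},\qquad|R'_n|\le2^{nv},\qquad\|\phi_n^{A^nR^n}-\rho^{\ox n}\|_1\to0,
\]
whose Schmidt rank across $A^nA'_n:R^nR'_n$ is at most $2^{n(S(AA')+\delta)}$.
\end{proposition}
\begin{proof}
The first claim follows from $S(AR)=S(A'R')\le S(A')+S(R')$. Apply Lemma~\ref{lem:project} to $\psi^{\ox n}$ with $B=A^nR^n$, $Y_1=A'^n$ and $Y_2=R'^n$. For $0<\delta'\le\delta$, Lemma~\ref{lem:typical} provides projectors with $\epsilon\to0$ and
\[
 D=2^{n(S(AR)+\delta')},\qquad\mu_1=2^{-n(S(A')-\delta')},\qquad\mu_2=2^{-n(S(R')-\delta')}.
\]
It also provides a projection $\hat\psi$ of $\psi^{\ox n}$ onto a subspace of $A^nA'^n$ of dimension at most $2^{n(S(AA')+\delta)}$, with $\|\hat\psi-\psi^{\ox n}\|\to0$. Take $K_1=\lfloor2^{nu}\rfloor$ and $K_2=\lfloor2^{nv}\rfloor$. For small $\delta'$ we have $\eta\to0$. The local maps $G_1$ and $G_2$ do not increase the Schmidt rank of $\hat\psi$.
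\end{proof}

\begin{theorem}\label{thm:minimal}
For every state $\rho^{AR}$ and every $\delta>0$, the states $\rho^{\ox n}$ have approximate purifications, with vanishing trace-norm error, such that for large $n$
\[
 |A'_n||R'_n|\le2^{n(S(AR)+\delta)}
\]
and the Schmidt rank is at most $2^{n(E_p^\infty(\rho)+\delta)}$. Moreover, if $\psi^{ARC}$ is a purification with $S(C)<\log|C|$, then
\begin{equation}\label{eq:unitary}
 E_p^\infty(\rho)=\lim_{n\to\infty}\frac1n\min_{0\le j\le n}\ \min_US(A^nC_1\cdots C_j)_{U\psi^{\ox n}},
\end{equation}
where $U$ ranges over the unitaries on $C^n$.
\end{theorem}
\begin{proof}
Choose $m$ and a purification of $\rho^{\ox m}$ whose entanglement per copy is close to $E_p^\infty(\rho)$. Apply Proposition~\ref{prop:region} to it. Since $u_0+v_0\le mS(AR)$, the sum $u+v$ can be arbitrarily close to $mS(AR)$. Fewer than $m$ leftover copies contribute only constant factors. This proves the first claim.

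Every state in Eq.~(\ref{eq:unitary}) purifies $\rho^{\ox n}$, so the limit is at least $E_p^\infty(\rho)$. For the other direction, take $\delta<\log|C|-S(C)$. For large $n$ there is a $j$ such that $A'_n$ embeds into $C^j$ and $R'_n$ into $C^{n-j}$. By Uhlmann's theorem, the embedded vector has vanishing distance from $U\psi^{\ox n}$ for some $U$. Fannes' inequality then bounds the entropy by $n(E_p^\infty(\rho)+\delta)+o(n)$.
\end{proof}

The total rate $S(AR)$ cannot be lowered, because $S(A'_nR'_n)=S(A^nR^n)$. The theorem does not let us choose how this rate is divided, and we now bound the cost of prescribing the division.

\begin{definition}
Let $\Eeq(\rho)$ be the minimum of $S(AA')$ over the purifications of $\rho^{AR}$ with $|A'|=|A|$ and $|R'|=|R|$, and let $\Eeq^\infty(\rho)=\lim_n\frac1n\Eeq(\rho^{\ox n})$.
\end{definition}

\begin{theorem}\label{thm:equal}
Every state satisfies $E_p^\infty\le\Eeq^\infty\le2E_p^\infty$. If the state is classical, that is, diagonal in a product of orthonormal bases, then $\Eeq^\infty=E_p^\infty$.
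\end{theorem}
\begin{proof}
The first inequality is immediate. Both quantities vanish for the maximally mixed state, so assume that $S(AR)<\ell_A+\ell_R$, where $\ell_A=\log|A|$ and $\ell_R=\log|R|$. We claim that every purification satisfies
\begin{equation}\label{eq:move}
 \Eeq^\infty(\rho)\le S(AA')+\max\{0,\;u_0-\ell_A,\;v_0-\ell_R\}.
\end{equation}
Since $u_0+v_0\le S(AR)$, we can choose $u,v$ in Proposition~\ref{prop:region} with
\[
 u\le\max\{u_0,\ell_A\}+\delta,\qquad v\le\max\{v_0,\ell_R\}+\delta,\qquad u+v<\ell_A+\ell_R .
\]
If $u\le\ell_A$ and $v\le\ell_R$, the ancillas already fit into copies of $A^n$ and $R^n$. Otherwise, say $u>\ell_A$. Embed $A'_n$ into a copy of $A^n$ tensored with a system $Z$ of dimension $\lceil2^{n(u-\ell_A)}\rceil$, and move $Z$ across the cut. For large $n$ we have $|Z||R'_n|\le|R|^n$, and the Schmidt rank grows by a factor of at most $|Z|$. Uhlmann's theorem and Fannes' inequality give Eq.~(\ref{eq:move}) as $\delta\to0$.

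By subadditivity and the Araki--Lieb inequality, $u_0\le S(A')\le S(AA')+\ell_A$. Likewise $v_0\le S(RR')+\ell_R$. So the right side of Eq.~(\ref{eq:move}) is at most $2S(AA')$.

If $\rho$ is classical, copy the basis labels of $A$ and $R$ coherently into $A'$ and $R'$. This changes neither $\rho$ nor $S(AA')$, and it ensures that $S(A')\ge S(A)$ and $S(R')\ge S(R)$. Then $u_0\le\ell_A$ and $v_0\le\ell_R$, so the right side equals $S(AA')$. In both cases, we conclude by applying the bound to $\rho^{\ox m}$, optimizing the purification, and letting $m\to\infty$.
\end{proof}

\section{Compression with messages of bounded rank}\label{sec:tradeoff}

We return to ensembles. The next theorem shows that the encoder has to pay only for the coherent information that the decoder carries on the individual messages.

\begin{theorem}\label{thm:tradeoff}
For every ensemble and every $0\le a<\infty$,
\begin{equation}\label{eq:tradeoff}
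 \cQ(a)=\lim_{n\to\infty}\frac1n\inf_\sigma\Big\{S(A^nE)_\sigma+\big[S(A^n|R^n)_\sigma-S(E|R^n)_\sigma-na\big]_+\Big\},
\end{equation}
where $\sigma$ ranges over the extended sources. Moreover, $\cQ(0)$ equals the limit in Eq.~(\ref{eq:HH}) with all extensions $\sigma_{x^n}$ required to be pure.
\end{theorem}
\begin{proof}
For the converse, apply Lemma~\ref{lem:code} to codes of bounded rate with $\oF\to1$. Since $\log|A^nE|=O(n)$, Fannes' inequality gives $S(A^nE)_\sigma\le\log|M|+o(n)$. In each pure state $\psi_{x^n}$ we have $S(A^n)=S(EY)\le S(E)+na$, so the bracket in Eq.~(\ref{eq:tradeoff}) vanishes. When $a=0$, the extensions obtained in this way are pure. Conversely, the bracket vanishes for all pure extensions. It therefore remains to prove that the right side of Eq.~(\ref{eq:tradeoff}) is achievable.

It suffices to treat an extended source of length one. Longer blocks can be regarded as single letters, and a bounded number of leftover signals can be sent as purifications. Let $\psi_x^{AEY}$ purify $\sigma_x$, and put
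\[
 c=[S(A|R)-S(E|R)]_+,\qquad K=\lceil2^{n(c+3\delta)}\rceil .
\]
Lemma~\ref{lem:typical} gives a projector $\Pi$ on $A^nE^n$, independent of $x^n$, of rank at most $2^{n(S(AE)+\delta)}$. It also gives projectors on $A^n$ and $E^n$, depending on $x^n$, with
\[
 D=2^{n(S(A|R)+\delta)},\qquad\mu_2=2^{-n(S(E|R)-\delta)} .
\]
Outside a set of sequences of vanishing probability, all three projectors change $\psi_{x^n}$ by a uniformly vanishing amount.

For these sequences, use Lemma~\ref{lem:project} with $B=A^n$, $Y_1=Y^n$, $Y_2=E^n$, $\Pi_1=\1$, $G_2=\1$ and $\hat\psi=\Pi\psi_{x^n}$. As $D\mu_2/K\le2^{-n\delta}$, we obtain unit vectors $\phi_{x^n}\in\operatorname{ran}\Pi\ox\CC^K$ whose marginals on $A^n$ have vanishing distance from $\rho_{x^n}$. The encoder knows $x^n$, so she can prepare $\phi_{x^n}$ directly.

Embed $\CC^K$ into $\CC^{K'}\ox\CC^{K''}$, where $K'=\min\{K,\lfloor2^{na}\rfloor\}$ and $K''=\lceil K/K'\rceil$. The encoder discards $\CC^{K'}$ and sends $\operatorname{ran}\Pi\ox\CC^{K''}$, and the decoder keeps only $A^n$. For the exceptional sequences she sends any pure state. The messages have rank at most $2^{na}$, the fidelity tends to one, and the asymptotic rate is at most $S(AE)+[c-a]_++4\delta$.
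\end{proof}

\begin{corollary}\label{cor:upper}
For every ensemble, $\cQ_v\le\cQ(a)\le\cQ_v+[\cQ_v-\chi-a]_+$. In particular, $\cQ(0)\le2\cQ_v-\chi$.
\end{corollary}
\begin{proof}
By the Araki--Lieb inequality and data processing,
\[
 S(A^n|R^n)-S(E|R^n)\le S(A^nE|R^n)\le S(A^nE)-n\chi .
\]
Insert into Eq.~(\ref{eq:tradeoff}) extended sources that approach the limit in Eq.~(\ref{eq:HH}). The second inequality above also shows that $\cQ_v\ge\chi$.
\end{proof}

\section{Compression of commuting ensembles}\label{sec:commuting}

If the signals commute, pure messages are nearly optimal at every block length.

\begin{theorem}\label{thm:commuting}
Suppose that the states $\rho_x$ commute. For every code of dimension $|M|$ and fidelity $\oF$, and every integer $K\ge1$, there is a code with pure messages, dimension $K|M|$ and fidelity at least $\sqrt{K/(K+1)}\;\oF$. Consequently, $\cQ(0)=\cQ_v$.
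\end{theorem}
\begin{proof}
Measuring the output in the common eigenbasis does not lower the fidelity, so we may assume that the decoder is a measurement $\{O_y\}$. Fix $x^n$. Let $w_y$ be the eigenvalues of $\rho_{x^n}$, and let $q_y=\Tr O_y\tau_{x^n}$.

Take independent centered complex Gaussian vectors $g_1,\dots,g_K$ with covariance $\tau_{x^n}$, and put
\[
 \ket\phi=\frac1{\sqrt K}\sum_i\ket{g_i}\ox\ket i,\qquad Z_y=\bra\phi O_y\ox\1\ket\phi .
\]
Lemma~\ref{lem:gauss} gives $\EE\sqrt{Z_y}\ge\kappa\sqrt{q_y}$, where $\kappa=\sqrt{K/(K+1)}$. Since $\EE\|\phi\|\le1$,
\[
 \EE\Big[\sum_y\sqrt{w_yZ_y}-\kappa\|\phi\|\sum_y\sqrt{w_yq_y}\Big]\ge0 .
\]
Choose a realization $\phi\ne0$ for which the expression in brackets is nonnegative. The message $\phi/\|\phi\|$ has the required fidelity under the decoder $\{O_y\ox\1\}$. The choice $K=n$ gives $\cQ(0)=\cQ_v$.
\end{proof}

The case $K=1$ shows that the optimal fidelities with pure and with mixed messages have the same exponential rate of decay. A similar rounding removes the ancilla optimization from the R\'enyi quantity in the converse bound of \cite{Khanian}.

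Let $\rho_P=\sum_{x,y}P(x,y)\proj y^A\ox\proj x^R$. For signs $s(x,y)=\pm1$, let $W_s$ be the matrix with entries $s(x,y)\sqrt{P(x,y)}$. The vector $\sum_{x,y}(W_s)_{xy}\ket{yy}^{AA'}\ket{xx}^{RR'}$ purifies $\rho_P$. Following \cite{NK}, define
\[
 S_\alpha^\pm(P)=\min_sS_\alpha(W_sW_s^T).
\]

\begin{theorem}\label{thm:signs}
For every distribution $P$ and every $1<\alpha<\infty$,
\[
 0\le S^\pm_\alpha(P)-E_{\alpha,p}(\rho_P)\le\frac1{\alpha-1}\log\Big(2^{\alpha-1}\pi^\alpha(1+\ln|R|)+\frac1{\alpha-1}\Big).
\]
In particular, $E^\infty_{\alpha,p}(\rho_P)=\lim_n\frac1nS^\pm_\alpha(P^{\ox n})$.
\end{theorem}
\begin{proof}
The first inequality holds by definition. For the second, write an arbitrary purification as a coefficient matrix $W$ across $RR':AA'$. Its blocks satisfy $\|W_{xy}\|_2^2=P(x,y)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its squared singular values. Fix $r$, put $\Lambda=\lambda_1+\dots+\lambda_r$, and let $N$ be the truncation of $W$ to its $r$ largest singular values. Then
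\[
 \|N\|_2^2=\Lambda=\Tr W^\dagger N\le\sum_{x,y}\sqrt{P(x,y)}\,\|N_{xy}\|_2 .
\]

Take independent standard complex Gaussian vectors $g_x,h_y$, and set $L_{xy}=\operatorname{Re}\,(g_x^\dagger N_{xy}h_y)$. The real matrix $L$ has rank at most $2r$, and $\EE\|L\|_2^2=\Lambda/2$. Averaging first over $g_x$ and then using Lemma~\ref{lem:gauss}, we find
\[
 \EE|L_{xy}|=\frac{\EE\|N_{xy}h_y\|}{\sqrt\pi}\ge\frac{\|N_{xy}\|_2}{\sqrt{2\pi}} .
\]
Hence some realization $L\neq0$ satisfies $\sum_{x,y}\sqrt{P(x,y)}\,|L_{xy}|\ge\sqrt{\Lambda/\pi}\,\|L\|_2$. Let $s$ be the sign pattern of $L$. The left side is then $\Tr W_s^TL$, so the $2r$ largest eigenvalues of $W_sW_s^T$ sum to at least $\Lambda/\pi\ge r\lambda_r/\pi$.

Put $Z=\max_s\Tr(W_sW_s^T)^\alpha$. By convexity, $Z\ge(2r)^{1-\alpha}(r\lambda_r/\pi)^\alpha$, that is,
\[
 \lambda_r^\alpha\le2^{\alpha-1}\pi^\alpha Z/r .
\]
We use this bound for $r\le|R|$. For the other terms, $\lambda_r\le1/r$ gives
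\[
 \sum_{r>|R|}\lambda_r^\alpha\le\frac{|R|^{1-\alpha}}{\alpha-1}\le\frac Z{\alpha-1},
\]
since $W_s$ has rank at most $|R|$. Summing and taking logarithms proves the inequality. For $P^{\ox n}$, its right side is $O(\log n)$.
\end{proof}

\section{Strong converse bounds for pure messages}\label{sec:converse}

We now show that Theorem~\ref{thm:commuting} fails without commutativity. In both examples, the good mixed code simply sends the signals unchanged. We abbreviate $x^n$ to $x$ in the proofs.

\subsection{An ensemble on three qubits}

Let $\Pi_x$ range uniformly over the projectors onto the two-dimensional stabilizer code spaces of three qubits. These are the joint eigenspaces of two independent commuting Pauli operators. Put $\rho_x=\Pi_x/2$.

\begin{theorem}\label{thm:three}
For this ensemble, every code with pure messages and rate $Q$ satisfies
\[
 \oF\le2^{-\frac n4\left(3+\log\frac{42}{41}-Q\right)} .
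\]
Hence $\cQ_v\le3<3+\log\frac{42}{41}\le\cQ(0)$.
\end{theorem}
\begin{proof}
For non-identity Hermitian Pauli operators $P,P'\in\{\1,X,Y,Z\}^{\ox3}$, we claim that
\begin{equation}\label{eq:pauli}
 \EE_x\Tr(\Pi_xP\Pi_xP')=\tfrac{10}{21}\,\delta_{PP'} .
\end{equation}
The ensemble is Clifford invariant. If $P\ne P'$, conjugating $\Pi_x$ by a Pauli operator that anticommutes with $PP'$ reverses the sign of the trace. If $P=P'$, the trace is $2$ when $P$ commutes with the stabilizer, and $0$ otherwise. Of the $63$ non-identity Pauli operators, $15$ commute with a given stabilizer. By symmetry, the average is $30/63$.

Now let $\psi_x^{A^nE}$ be arbitrary purifications of the block signals, with average $\sigma$. Expanding in Pauli operators on $A^n$ gives
\[
 \Tr\sigma^2=8^{-n}\sum_P\|\sigma_P\|_2^2,\qquad\sigma_P=\Tr_{A^n}(P\sigma).
\]
Group the operators $P$ by the set $J\subseteq\{1,\dots,n\}$ of letters on which they differ from the identity. With $\Pi_{x_J}=\bigotimes_{l\in J}\Pi_{x_l}$, we have
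\[
 \sigma_P=\EE_x\Tr_{A_J}\big[\Pi_{x_J}P_J\Pi_{x_J}\,\psi_x^{A_JE}\big].
\]
By Eq.~(\ref{eq:pauli}), the functions $x\mapsto\Pi_{x_J}P_J\Pi_{x_J}$ in one group are orthogonal for the inner product $\EE_x\Tr f(x)^\dagger g(x)$, and have squared norm $(10/21)^{|J|}$. Bessel's inequality, applied to each matrix element on $E$, yields
\[
 \sum_{P\text{ in group }J}\|\sigma_P\|_2^2\le\Big(\frac{10}{21}\Big)^{|J|}\EE_x\Tr(\psi_x^{A_JE})^2=\Big(\frac{10}{21}\Big)^{|J|}\Big(\frac12\Big)^{n-|J|}.
\]
The equality is where purity enters: $\psi_x^{A_JE}$ has the nonzero spectrum of $\bigotimes_{l\notin J}\rho_{x_l}$. Summing over $J$ gives $\Tr\sigma^2\le8^{-n}(41/42)^n$. Lemma~\ref{lem:code} with $K=1$ now gives $\oF^{\,2}\le\Tr T\sigma\le\sqrt{|M|\Tr\sigma^2}$, which is the claim.
\end{proof}

\subsection{Ensembles with the largest loss}

Fix integers $1\le k<d$. Let the label $x$ be a uniformly random $d\times k$ matrix with entries $\pm1$, and define on $A=\CC^d$
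\begin{equation}\label{eq:ensemble}
 \rho_x=\frac1kV_xV_x^\dagger,\qquad V_x=\frac x{\sqrt d} .
\end{equation}
The average state is $\1/d$, each signal has rank at most $k$, and
\begin{equation}\label{eq:purity}
 \EE_x\Tr\rho_x^2=\frac1k\Big(1+\frac{k-1}d\Big)\le\frac2k .
\end{equation}
It follows that $\log(d/k)\le\chi\le\log(d/k)+1$. Define $\gamma\in(0,1]$, $m$ and $\Delta$ by
\[
 k=d^{1-\gamma},\qquad m=\lceil2\log d\rceil,\qquad\Delta=\frac4\gamma\log(8m).
\]

\begin{theorem}\label{thm:main}
For the ensemble in Eq.~(\ref{eq:ensemble}) and $0\le a\le\infty$, put
\[
 Q_a=\log d+[\log k-1-a]_+-\Delta .
\]
Every code of length $n$ and rate $Q$ whose messages have rank at most $2^{na}$ satisfies
\begin{equation}\label{eq:main}
 \oF\le2^{-n/2}+2^{-\frac n4(Q_a-Q)} .
\end{equation}
Moreover, $Q_a\le\cQ(a)\le\log d+[\log k-a]_+$.
\end{theorem}

The proof divides the environment of the decoder into two parts. The part on which the code subspace has large weight has small dimension, so it cannot purify a signal. On the other part, the code subspace is nearly orthogonal to every extension of a typical signal. We prove the second statement first. For a set $J$ of letters, $\tr_J=d^{-|J|}\Tr_{A_J}$ denotes the normalized partial trace. We write $[n]=\{1,\dots,n\}$ and $V_{x^n}=V_{x_1}\ox\cdots\ox V_{x_n}\ox\1_E$.

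\begin{lemma}\label{lem:light}
Let $0\le T\le\1$ be an operator on $A^nE$ with $\Tr T\le d^{2n}$ and $\|\tr_{[n]}T\|_\infty\le\epsilon:=2^{-n\Delta}$. Then
\[
 \EE\,\|V_{x^n}^\dagger TV_{x^n}\|_\infty\le2^{-n}.
\]
\end{lemma}
\begin{proof}
Consider first one letter, and any operator $H\ge0$ on $A$ and an auxiliary system. We can write
\[
 V_x^\dagger H^{1/2}=\sum_{b=1}^d\sum_{i=1}^kx_{bi}X_{bi},\qquad X_{bi}=d^{-1/2}\big(\ket i\!\bra b\ox\1\big)H^{1/2}.
\]
The coefficients satisfy $\sum X_{bi}^\dagger X_{bi}=(k/d)H$ and $\sum X_{bi}X_{bi}^\dagger=\1_k\ox d^{-1}\Tr_AH$. Lemma~\ref{lem:khintchine} therefore gives
\[
 \EE\Tr(V_x^\dagger HV_x)^m\le m^m\Big[(k/d)^m\Tr H^m+k\Tr\big(d^{-1}\Tr_AH\big)^m\Big].
\]
Apply this to one letter at a time, conditioning on the remaining ones. A partial trace on one letter commutes with conjugation on the others, so
\begin{equation}\label{eq:iterate}
 \EE\Tr(V_{x^n}^\dagger TV_{x^n})^m\le m^{mn}\sum_{J\subseteq[n]}(k/d)^{m(n-|J|)}\,k^{|J|}\Tr(\tr_JT)^m .
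\end{equation}

Fix $J$ and put $j=n-|J|$. We have $\|\tr_JT\|_\infty\le1$. Lemma~\ref{lem:marginal}, applied to the other $j$ letters, also gives $\|\tr_JT\|_\infty\le d^{2j}\epsilon$. A weighted geometric mean of the two bounds is
\[
 \|\tr_JT\|_\infty\le(d^{2j}\epsilon)^{\gamma/2}=(d/k)^j\epsilon^{\gamma/2}.
\]
Since $\Tr(\tr_JT)=d^{-|J|}\Tr T$, the summand for $J$ in Eq.~(\ref{eq:iterate}) is at most
\[
 (k/d)^n\Big[(k/d)^j\|\tr_JT\|_\infty\Big]^{m-1}\Tr T\le d^{2n}\epsilon^{\gamma(m-1)/2}.
\]
There are $2^n$ summands. We take $m$-th roots and use $m\ge2$ and $d^{2/m}\le2$ to conclude that
\[
 \EE\,\|V_{x^n}^\dagger TV_{x^n}\|_\infty\le m^n\,2^{n/m}d^{2n/m}\epsilon^{\gamma/4}\le(4m)^n(8m)^{-n}=2^{-n}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:weight}
For the ensemble in Eq.~(\ref{eq:ensemble}), every extended source $\sigma$ and every projector $T$ on $A^nE$ of rank $r\le d^{2n}$ satisfy
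\[
 \sqrt{\Tr T\sigma^{A^nE}}\le2^{-n/2}+\Big(r\,d^{-n}\,2^{n\Delta}\Tr(\sigma^E)^2\Big)^{1/4}.
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be the spectral projector of $\tr_{[n]}T$ for the eigenvalues above $2^{-n\Delta}$. It acts on $E$, and its rank is at most $rd^{-n}2^{n\Delta}$. Put $T'=(\1-\Pi)T(\1-\Pi)$. The triangle inequality for the Hilbert--Schmidt norm gives
\[
 \sqrt{\Tr T\sigma^{A^nE}}\le\sqrt{\Tr T'\sigma^{A^nE}}+\sqrt{\Tr\Pi\sigma^E}.
\]
The last term is bounded as claimed, because $(\Tr\Pi\sigma^E)^2\le\Tr\Pi\cdot\Tr(\sigma^E)^2$.

Applying $V_{x_1}\ox\cdots\ox V_{x_n}$ to one half of a maximally entangled state gives a purification of $\rho_{x^n}$. Every extension arises from it by a channel on the other half. Hence $\sigma_{x^n}=V_{x^n}\omega_{x^n}V_{x^n}^\dagger$ for some normalized state $\omega_{x^n}$, and
\[
 \Tr T'\sigma^{A^nE}\le\EE\,\|V_{x^n}^\dagger T'V_{x^n}\|_\infty .
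\]
The operator $T'$ meets the hypotheses of Lemma~\ref{lem:light}, so this is at most $2^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $Q<Q_a$, and then $|M|\le d^{2n}$. Take $\psi_x$, $\sigma$ and $T$ from Lemma~\ref{lem:code}. We obtain
\[
 \Tr(\sigma^E)^2\le\EE_x\Tr(\psi_x^E)^2=\EE_x\Tr(\psi_x^{A^nY})^2\le|Y|\;\EE_x\Tr\rho_x^2\le2^{na}(2/k)^n,
\]
where we used, in this order, convexity, the purity of $\psi_x$, Lemma~\ref{lem:marginal} and Eq.~(\ref{eq:purity}). As a purity is also at most one, $\Tr(\sigma^E)^2\le2^{-n[\log k-1-a]_+}$. Lemma~\ref{lem:weight} now gives Eq.~(\ref{eq:main}), and hence $\cQ(a)\ge Q_a$. The upper bound on $\cQ(a)$ follows from Theorem~\ref{thm:tradeoff} with trivial $E$, and for $a=\infty$ from sending the signals unchanged.
\end{proof}

\begin{corollary}\label{cor:sharp}
For the ensemble in Eq.~(\ref{eq:ensemble}),
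\[
 \log d-\Delta\le\cQ_v=E_p^\infty(\rho^{AR})\le\log d,\qquad
 \min\big\{\cQ(0),\,\Eeq^\infty(\rho^{AR})\big\}\ge\log(dk)-\Delta-1 .
\]
In particular, $\cQ(0)\ge2\cQ_v-\chi-\Delta-1$. Over all ensembles and all states with nonzero denominators,
\[
 \sup\frac{\cQ(0)}{\cQ_v}=\sup\frac{\Eeq^\infty}{E_p^\infty}=2 .
\]
\end{corollary}
\begin{proof}
The bounds on $\cQ_v$ and $\cQ(0)$ are contained in Theorem~\ref{thm:main}, and $2\cQ_v-\chi\le\log(dk)$.

Consider a purification $\psi$ of $(\rho^{AR})^{\ox n}$ with $|R'|=|R|^n$. Measuring $R^n$ and discarding $R'$ gives an extended source with $E=A'$. Since the labels are uniform, Lemma~\ref{lem:marginal} and Eq.~(\ref{eq:purity}) give
\[
 \Tr(\psi^{A'})^2=\Tr(\psi^{A^nR^nR'})^2\le|R|^n\big(\Tr(\rho^{AR})^2\big)^n\le(2/k)^n .
\]
Let $0<Q<\log(dk)-\Delta-1$ and $r=\lfloor2^{nQ}\rfloor$. By Lemma~\ref{lem:weight}, the $r$ largest eigenvalues of $\psi^{A^nA'}$ have total weight $o(1)$, uniformly in $\psi$. Every other eigenvalue is at most $1/r$. Thus $S(A^nA')\ge(1-o(1))\log r$, and $\Eeq^\infty\ge Q$.

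Finally, take $d=2^{\ell^2}$ and $k=2^{\ell^2-\ell}$. Then $\Delta=4\ell\log(16\ell^2)=o(\log d)$, so both ratios are at least $2-o(1)$ as $\ell\to\infty$. They never exceed two, by Corollary~\ref{cor:upper} and Theorem~\ref{thm:equal}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The entropy of a mixed signal must be supplied either by the message or by the environment of the decoder. For commuting signals, the decoder can measure, and its environment can then supply all of this entropy at no cost in rate. For the ensembles of Theorem~\ref{thm:main}, each bit that is moved from the message to the environment costs one more transmitted qubit, up to a total slack of $\Delta+1$. The mixed extensions in Horodecki's formula are therefore necessary at all block lengths. For the entanglement of purification, the corresponding conclusion is that the total size of the ancillas may be fixed in advance, whereas its division between the two parties has to be optimized.

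Several questions remain. The formula for $\cQ(a)$ is regularized, and we have no single-letter criterion for $\cQ(0)=\cQ_v$. We also do not know the smallest dimension in which the two rates differ. The bound of Theorem~\ref{thm:main} applies at rates below a threshold that is within $\Delta+1$ of the optimum, so it does not establish a strong converse at the optimal rate itself.

The continuity of $E^\infty_{\alpha,p}$ at $\alpha=1$ is likewise left open. For classical states, Theorem~\ref{thm:signs} expresses the limit from the right entirely in terms of sign matrices. Its rounding step loses a constant factor in weight, which is harmless for $\alpha>1$, and we make no claim that signs suffice at $\alpha=1$.

\appendix
\section*{Appendix: Miscellaneous Lemmas}

\begin{lemma}[Typicality]\label{lem:typical}
Let $\{p(x),\omega_x\}$ be an ensemble, let $s=\sum_xp(x)S(\omega_x)$, and let $\delta>0$. Let $\Pi^+_{x^n}$ and $\Pi^-_{x^n}$ be the spectral projectors of $\omega_{x^n}$ for the eigenvalues that are at least $2^{-n(s+\delta)}$ and at most $2^{-n(s-\delta)}$, respectively. Then $\Tr\Pi^+_{x^n}\le2^{n(s+\delta)}$, and $\Tr\Pi^\pm_{x^n}\omega_{x^n}\to1$ in probability. For an ensemble with one element, the projectors do not depend on a label.
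\end{lemma}
\begin{proof}
The rank bound follows from normalization. The convergence is the law of large numbers for the logarithms of the eigenvalues, followed by Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:marginal}
If $H^{BY}\ge0$ and $H^B=\Tr_YH$, then $H\le|Y|\,H^B\ox\1_Y$. In particular, $\Tr H^2\le|Y|\Tr(H^B)^2$.
\end{lemma}
\begin{proof}
The average of $H$ under conjugation by the $|Y|^2$ Weyl operators on $Y$ is $H^B\ox\1/|Y|$. All terms of this average are positive, and one of them is $H/|Y|^2$. For the second claim, multiply by $H$ and take the trace.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $g_1,\dots,g_K$ be independent, centered, circularly symmetric complex Gaussian vectors with covariance $\tau$. For $O\ge0$, the variable $Z=\frac1K\sum_i\bra{g_i}O\ket{g_i}$ satisfies
\[
 \EE\sqrt Z\ge\sqrt{\frac K{K+1}\Tr O\tau}\,.
\]
\end{lemma}
\begin{proof}
The mean of $Z$ is $\Tr O\tau$, and its variance is $\Tr(O\tau O\tau)/K\le(\Tr O\tau)^2/K$. The claim follows from H\"older's inequality in the form $\EE Z\le(\EE\sqrt Z)^{2/3}(\EE Z^2)^{1/3}$.
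\end{proof}

\begin{lemma}[Noncommutative Khintchine inequality \cite{LP,Buchholz}]\label{lem:khintchine}
Let $X_i$ be finitely many complex matrices of the same size, let $\varepsilon_i$ be independent uniform signs, and put $X=\sum_i\varepsilon_iX_i$. For every integer $m\ge1$,
\[
 \EE\Tr(XX^\dagger)^m\le(2m-1)!!\;\max\Big\{\Tr\Big(\sum_iX_iX_i^\dagger\Big)^m,\ \Tr\Big(\sum_iX_i^\dagger X_i\Big)^m\Big\},
\]
and $(2m-1)!!\le m^m$.
\end{lemma}

\end{document}
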